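# Tight Revenue Guarantees for Coupons in VCG Position Auctions with Independent Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms raise the revenue of VCG auctions with reserve prices, boosts and coupons. We determine, up to constant factors, the worst-case fraction of the optimal revenue that coupons secure. There are $m$ slots and at least $2m+2$ bidders, whose values are independent and have known, possibly irregular, distributions with finite means.

Personalized reserve prices guarantee a $\Theta(\log\log m/\log m)$ fraction, and so do coupons that may make payments negative. Coupons capped at the price guarantee $\Theta(1/\sqrt{\log m})$ without excluding any bidder, and adding reserve prices does not improve this rate. For i.i.d. bidders, capped coupons guarantee a constant fraction, while the rates of the other two methods do not improve.

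We also find the full trade-off between simplicity and revenue. For every $D\ge2$, truthful rank-by-score auctions whose score functions have pseudo-dimension at most $D$ guarantee $\Theta(\sqrt{\ln\xi/\xi})$, where $\xi=2+(\ln m)/D$. Capped coupons combined with $D-1$ tiers of boosts attain this rate.

## Introduction

Online advertisements are commonly sold in position auctions, where several slots with different click-through rates are allocated at once. The revenue-optimal auction (Myerson 1981) requires a whole ironed virtual value function for each advertiser. Platforms instead keep a standard format, such as the VCG auction, and tune a few numbers per advertiser.

Shen et al. (2021) propose that one of these numbers be a coupon, that is, a discount per click. A coupon differs from a reserve price in that an advertiser may decline it and yet prefers to use it. They give learning algorithms for coupons in the VCG auction. Their experiments indicate that coupons raise revenue, and raise it further once negative payments are removed or reserve prices are added. They do not bound the worst-case loss against the optimal auction. It is therefore natural to ask how large this loss is, whether coupons are really stronger than reserve prices, and whether another equally simple method would be stronger still.

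The difficulty comes from the differences between slots. A position auction is a weighted sum of sub-auctions with $1,2,\dots,m$ identical slots. In each sub-auction, one reserve price per bidder gives a constant approximation. For irregular distributions, such as mixtures over kinds of traffic, the right price varies with the sub-auction. A bidder's coupon and reserve price cannot vary in this way.

In this work, we answer the three questions for $n\ge 2m+2$ independent bidders with known distributions of finite mean. Our contributions are the following.

- We prove that coupons capped at the price guarantee a $\Theta(1/\sqrt{\log m})$ fraction of the optimal revenue, with or without reserve prices (Theorem 1).
- We prove that reserve prices alone and uncapped coupons alone each guarantee only $\Theta(\log\log m/\log m)$. This holds even for i.i.d. bidders, for whom capped coupons guarantee a constant (Theorem 2).
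- We determine the best guarantee of all truthful rank-by-score auctions of pseudo-dimension at most $D$, for every $D\ge 2$ (Theorem 3). One capped coupon and one boost per bidder give $\Theta(\sqrt{\log\log m/\log m})$, which is optimal for every fixed $D$. For a constant guarantee, dimension $\Theta(\log m)$ is necessary and sufficient.

The square root arises because coupons have two uses. They can imitate personalized prices in one sub-auction. They can also be given to a few bidders whose raised bids then set a different anonymous price in each sub-auction. The first use loses the number of relevant price ranges, and the second loses the logarithmic width of a range. These widths add up to $O(\log m)$.

### Related Works

Coupon design is studied by Shen et al. (2020) for second-price auctions and by Shen et al. (2021) for VCG auctions. We take the coupon mechanisms and the decomposition into sub-auctions from the latter. Multiplicative boosts are studied by Golrezaei et al. (2017), and squashing by Lahaie and Pennock (2007).

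Our results belong to the literature on simple versus optimal auctions. For regular bidders in matroid environments, Hartline and Roughgarden (2009) show that monopoly reserves earn half of the optimum. These reserves do not depend on the supply, so the bound carries over to position auctions. For irregular bidders, Chawla et al. (2010) obtain a constant with reserves that do depend on the supply. Grouping supplies by powers of two turns this into $\Omega(1/\log m)$ for position auctions. We know of no better earlier bound for reserves, coupons or boosts in this setting.

Beyhaghi et al. (2021) obtain $0.6543$ in position auctions with posted prices that depend on both the bidder and the sub-auction. Jin et al. (2021) show that an anonymous reserve loses a factor $\Theta(\log k)$ with $k$ identical units and regular bidders. Hartline (2016, Chapter 4) uses a many-peaked i.i.d. distribution to show that an anonymous reserve can lose a nearly logarithmic factor. Our negative result for reserves alone is a variant of that example, and our other hard instances build on the same idea.

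Sivan and Syrgkanis (2013) and Roughgarden and Schrijvers (2016) explain why irregular distributions matter. Morgenstern and Roughgarden (2015) propose pseudo-dimension as a measure of the simplicity of auctions, and construct near-optimal auctions whose complexity depends on the range of the values. We apply the measure to score functions, and our bounds do not depend on the range.

## Preliminaries

This section defines the setting and the families of auctions, and then lists three standard tools.

### Position Auctions

There are $m$ slots with click-through rates $1\ge\alpha_1\ge\dots\ge\alpha_m\ge\alpha_{m+1}=0$. Let $d_k=\alpha_k-\alpha_{k+1}$. Each bidder gets at most one slot, and each slot goes to at most one bidder.

**Throughout, there are $n\ge2m+2$ bidders, and their values per click $v_i\in\mathbb R_+$ are independent, with known distributions and finite means.**

Let $\mathrm{OPT}$ be the supremum of the expected revenue over all Bayesian incentive compatible, interim individually rational mechanisms. We consider instances with $\mathrm{OPT}>0$, and write $x^+=\max\{x,0\}$.

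**Definition 1 (Score auction).** Each bidder has a nondecreasing score function $g_i:\mathbb R_+\to\mathbb R\cup\{-\infty\}$. Bidders with score $-\infty$ are removed. The others are assigned to slots in decreasing order of score, with ties broken by a fixed priority order.

The winners of *sub-auction* $A_k$ are the bidders in the first $k$ slots. The *threshold* of bidder $i$ in $A_k$ is the infimum of the values with which he would win $A_k$, given $v_{-i}$. For each $A_k$ that he wins, he pays $d_k$ times this threshold.

A score auction is truthful and individually rational. Its revenue is $\sum_kd_k\,\mathrm{Rev}_k$, where $\mathrm{Rev}_k\ge0$ is the sum of the winners' thresholds in $A_k$. Let $b_{(k)}$ be the $k$-th highest score. Our results hold for every priority order.

### Coupons, Reserve Prices and Boosts

A bidder with coupon $c_i\ge0$ has the dominant strategy of using it and bidding $v_i+c_i$ (Shen et al. 2021, Propositions 1 and 5). We can therefore describe each method by its scores.

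- **Coupons with reserves ($\mathsf{CapRes}$).** The score is $v+c_i$ if $v\ge r_i$ and $-\infty$ otherwise, where $r_i\ge0$. A winner of $A_k$ has threshold $\max\{r_i,b_{(k+1)}-c_i\}$. This is Equation (10) of Shen et al. (2021).
- **Reserves ($\mathsf{Res}$).** This is the case in which all $c_i=0$.
- **Capped coupons ($\mathsf{Cap}$).** This is the case in which all $r_i=0$. Nobody is excluded, and the discount in each sub-auction is capped at the price.
- **Uncapped coupons ($\mathsf{Unc}$).** The allocation is that of $\mathsf{Cap}$, but a winner of $A_k$ is charged $d_k(b_{(k+1)}-c_i)$ even when this is negative. This is Equation (1) of Shen et al. (2021), and it is the only family here that does not consist of score auctions.
- **Coupons with $K$ tiers of boosts ($\mathsf{Tier}_K$).** The score is $\beta_i(v)v+c_i$. The boost $\beta_i$ is positive, nondecreasing, and constant on each of at most $K$ intervals that partition $\mathbb R_+$ and are common to all bidders. Thus $\mathsf{Tier}_1$ has one coupon and one boost per bidder.
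- **Dimension $D$ ($\mathsf{Dim}_D$).** This family contains every score auction for which $\{g_1,\dots,g_n\}$ has pseudo-dimension at most $D$.

The *pseudo-dimension* of a set of functions is the largest $N$ for which there are pairs $(x_j,t_j)\in\mathbb R_+\times\mathbb R$, $j\le N$, such that all $2^N$ patterns $(\mathbf 1\{g(x_j)\ge t_j\})_j$ occur. Any combination of a coupon, a reserve price, a boost and squashing has pseudo-dimension bounded by an absolute constant. The family $\mathsf{Dim}_D$ even allows the form of the scores to be chosen after seeing the instance.

**Definition 2 (Guarantee).** For a family $\mathcal A$, let $\gamma_m(\mathcal A)$ be the infimum, over instances with $m$ slots, of $\sup_{M\in\mathcal A}\mathbb E[\text{revenue of }M]/\mathrm{OPT}$.

### Tools

**(F1)** If $Y_i\in[0,B]$ are independent, then $\mathbb E\min\{B,\sum_iY_i\}\ge\frac12\min\{B,\sum_i\mathbb EY_i\}$. This follows from $\min\{1,\sum_i y_i\}\ge1-\prod_i(1-y_i)$ and $1-e^{-y}\ge\frac12\min\{1,y\}$.

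**(F2)** A subset of a $D$-dimensional vector space of functions has pseudo-dimension at most $D$. A set of pseudo-dimension at most $D$ has at most $(eN/D)^D$ patterns on any $N\ge D$ pairs (Sauer's lemma; see Anthony and Bartlett 1999).

**(F3)** If balls are thrown into bins independently, each with its own probabilities, then the indicators of the pairs (ball, bin) are negatively associated (Dubhashi and Ranjan 1998). In particular, for balls with nonnegative weights, the probability that several bins all have load at most $\tau$ is at most the product of the individual probabilities.

## Problem Analysis

We first state the results. We then bound $\mathrm{OPT}$ and group the sub-auctions into levels. All implied constants are absolute.

**Theorem 1.** *As $m\to\infty$, both $\gamma_m(\mathsf{Cap})$ and $\gamma_m(\mathsf{CapRes})$ are $\Theta(1/\sqrt{\log m})$.*

**Theorem 2.** *As $m\to\infty$, both $\gamma_m(\mathsf{Res})$ and $\gamma_m(\mathsf{Unc})$ are $\Theta(\log\log m/\log m)$. The same rates hold when bidders are restricted to be i.i.d. For i.i.d. bidders, $\mathsf{Cap}$ guarantees a constant fraction of $\mathrm{OPT}$.*

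**Theorem 3.** *Let $m\ge1$, $D\ge2$ and $\xi=2+(\ln m)/D$. Both $\gamma_m(\mathsf{Tier}_{D-1})$ and $\gamma_m(\mathsf{Dim}_D)$ are $\Theta(\sqrt{\ln\xi/\xi})$.*

The scores of an auction in $\mathsf{Tier}_{D-1}$ lie in a vector space of dimension at most $D$. Hence $\mathsf{Tier}_{D-1}\subseteq\mathsf{Dim}_D$ by (F2). Also $\mathsf{Cap}\subseteq\mathsf{CapRes}$. In Theorems 1 and 3 it therefore suffices to prove the positive part for the smaller family and the negative part for the larger one.

### A Bound on the Optimal Revenue

For $\lambda\ge0$, define
$$\pi_i(\lambda)=\max_{p\ge\lambda}\,(p-\lambda)\Pr[v_i\ge p],\qquad \Pi(\lambda)=\sum_i\pi_i(\lambda).$$
The maximum is attained, because the objective is upper semicontinuous and tends to zero. The function $\Pi$ is continuous and nonincreasing, and $\Pi(0)>0$. So for each $k$ there is a unique $\lambda_k>0$ with
$$\Pi(\lambda_k)=k\lambda_k=:B_k.$$
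The sequence $\lambda_k$ is decreasing, and $B_k$ is nondecreasing.

**Proposition 1.** $\mathrm{OPT}\le2\sum_kd_kB_k$.

*Proof.* Let $\lambda(y)=\lambda_k$ for $y\in(\alpha_{k+1},\alpha_k]$, and let $C(x)=\int_0^x\lambda(y)\,dy$. Then $C$ is convex and nonnegative, and $\sum_jC(\alpha_j)=\sum_kd_kB_k$.

Fix a mechanism. Let $X_i(v)$ and $P_i(v)$ be the interim clicks and payment of bidder $i$. By Jensen's inequality and feasibility,
$$\sum_i\mathbb E\,C(X_i(v_i))\le\sum_kd_kB_k.$$
Let $t_i(y)=\inf\{v:X_i(v)\ge y\}$. Myerson's payment identity and individual rationality give $P_i(v)\le\int_0^{X_i(v)}t_i(y)\,dy$. Since $X_i(v)\ge y$ implies $v\ge t_i(y)$,
$$\mathbb E\big[P_i(v_i)-C(X_i(v_i))\big]\le\mathbb E\int_0^{X_i(v_i)}\!\big(t_i(y)-\lambda(y)\big)\,dy\le\int_0^{\alpha_1}\!\pi_i(\lambda(y))\,dy=\sum_kd_k\pi_i(\lambda_k).$$
Sum over $i$ and add the two bounds. ∎

### Levels and Target Prices

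Let $k_1=1$, and let $k_{\ell+1}$ be the least $k\le m$ with $B_k\ge2B_{k_\ell}$. When there is no such $k$, put $L=\ell$ and $k_{L+1}=m+1$. *Level* $\ell$ consists of the indices $k_\ell\le k<k_{\ell+1}$. Define
$$\mu_\ell=\lambda_{k_\ell},\qquad V_\ell=B_{k_\ell}=k_\ell\mu_\ell,\qquad \delta_\ell=\sum_{k_\ell\le k<k_{\ell+1}}d_k,\qquad a_\ell=\delta_\ell V_\ell.$$
Proposition 1 and the monotonicity of $\lambda_k$ and $B_k$ give
$$\mathrm{OPT}\le4\sum_\ell a_\ell,\qquad k_\ell\ge2k_{\ell-1}\ \ (2\le\ell\le L),\qquad \mu_1=V_1\le V_L\le m\mu_L.\tag{1}$$

Let $z_\ell$ be $\mu_\ell$ rounded down to an integer power of two. For $\ell\ge2$, the *window* of level $\ell$ is $I_\ell=\{z_\ell,2z_\ell,4z_\ell,\dots,z_{\ell-1}\}$, and its *width* is $w_\ell=|I_\ell|$. By (1),
$$\sum_{\ell\ge2}w_\ell=L-1+\log_2(z_1/z_L)\le\Lambda:=1+2\log_2m.\tag{2}$$

For $\ell\ge2$, the *contribution* of bidder $i$ is $e_{i\ell}=\pi_i(\mu_\ell)-\pi_i(\mu_{\ell-1})\ge0$. The contributions satisfy
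$$V_\ell/2\le\sum_ie_{i\ell}=V_\ell-V_{\ell-1}\le V_\ell.\tag{3}$$

**Proposition 2.** *For every $i$ and $\ell\ge2$, there is a target price $y_{i\ell}\in I_\ell$ with $y_{i\ell}\Pr[v_i\ge y_{i\ell}]\ge e_{i\ell}/2$. Moreover, $e_{i\ell}\le\mu_{\ell-1}\Pr[v_i\ge\mu_\ell]$.*

*Proof.* Let $p\ge\mu_\ell$ attain $\pi_i(\mu_\ell)$, and let $q=\Pr[v_i\ge p]$. Since $\pi_i(\mu_{\ell-1})\ge(p-\mu_{\ell-1})^+q$, we have $e_{i\ell}\le q\min\{p,\mu_{\ell-1}\}$. This proves the second claim. For the first, round $\min\{p,\mu_{\ell-1}\}$ down to a power of two. ∎

We give bidders with the same distribution the same targets.

## Warm up

This section shows how to collect the revenue of a single level. The first step is that coupons can imitate personalized prices.

**Proposition 3.** *Fix prices $p_i\ge0$, and call bidder $i$ active if $v_i\ge p_i$. For each $k$, let $S_k$ be a set of at most $k$ active bidders, determined by the value profile. There is a random coupon vector, independent of the values, under which $\mathsf{Cap}$ and $\mathsf{Unc}$ coincide and have expected revenue at least*
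$$\frac14\sum_kd_k\,\mathbb E\sum_{i\in S_k}p_i.$$

*Proof.* Choose $m+1$ bidders uniformly at random. Put $\eta_i=0$ for them and $\eta_i=p_i/2$ for the others. Let $c_i=C-\eta_i$, where $C=\max_j\eta_j$.

The chosen bidders have scores at least $C$, so $T:=b_{(k+1)}-C\ge0$. A winner of $A_k$ is charged $T+\eta_i\ge0$ per click, so the cap is irrelevant. An active loser of $A_k$ satisfies $\eta_i\le v_i-\eta_i\le T$. Since $|S_k|\le k$,
$$\mathrm{Rev}_k=kT+\sum_{i\text{ wins }A_k}\eta_i\ge\sum_{i\in S_k}\eta_i.$$
Finally, $\mathbb E\eta_i\ge p_i/4$ because $n\ge2m+2$. ∎

**Proposition 4.** *For each level $\ell$, some auction in $\mathsf{Res}$ earns at least $a_\ell$, and some coupon vector earns at least $a_\ell/4$ in both $\mathsf{Cap}$ and $\mathsf{Unc}$.*

*Proof.* We use the threshold argument for prophet inequalities (Samuel-Cahn 1984; Chawla et al. 2010). Let $p_i$ attain $\pi_i(\mu_\ell)$, and let $S_k$ be the winners of $A_k$ under the reserves $r_i=p_i$.

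Fix $k$ in level $\ell$, and let $q$ be the probability that at least $k$ bidders are active. Then $\mathbb E|S_k|\ge qk$. An active bidder belongs to $S_k$ whenever fewer than $k$ others are active, so $\Pr[i\in S_k]\ge(1-q)\Pr[v_i\ge p_i]$. Therefore
$$\mathbb E\sum_{i\in S_k}p_i=\mu_\ell\,\mathbb E|S_k|+\mathbb E\sum_{i\in S_k}(p_i-\mu_\ell)\ge qk\mu_\ell+(1-q)\Pi(\mu_\ell)\ge V_\ell.$$
This proves the first claim. The second follows from Proposition 3. ∎

Proposition 3 also shows that reserves are never much better than coupons.

**Corollary 1.** *On every instance, each of $\mathsf{Cap}$ and $\mathsf{Unc}$ can earn at least one fifth of the revenue of any auction in $\mathsf{Res}$.*

*Proof.* As in Roughgarden and Wang (2016), the revenue of $A_k$ with reserves is at most its plain VCG revenue plus the sum of the winners' reserves. Zero coupons earn the first part. Proposition 3 earns a quarter of the second. ∎

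## Solution for the General Case

We now collect revenue from many levels at once. We construct a ladder of coupons, derive the positive parts of Theorems 1 and 2, and then add boosts to obtain the positive part of Theorem 3.

### Constructing a Ladder of Coupons

The construction is stated with boosts, which are needed later. For plain coupons, take $f_i(v)=v$.

**Proposition 5.** *Let $f_i(v)=\beta_i(v)v$, where $\beta_i$ is positive and nondecreasing. Let $J\subseteq\{2,\dots,L\}$. Let $(t_\ell)_{\ell\in J}$ be positive and nonincreasing in $\ell$, with $f_i(z_\ell)\le t_\ell$ for all $i$ and all $\ell\in J$. Call the pair $(i,\ell)$ a hit if $\ell\in J$ and $f_i(y_{i\ell})=t_\ell$. Then there are random coupons for which the auction with scores $f_i+c_i$ has expected revenue at least*
$$\frac1{128}\sum_{\text{hits }(i,\ell)}\delta_\ell e_{i\ell}.$$

*Proof.* Let $J'$ consist of the odd levels of $J$ or of the even ones, with probability $1/2$ each. Independently, choose distinct *floor bidders* $i_1,\dots,i_{m+1}$ uniformly at random. Give $i_s$ the coupon $t_\ell/2$, where $\ell$ is the least level in $J'$ with $s\le k_{\ell+1}$, if there is one. All other coupons are zero.

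Fix these choices, a level $\ell\in J'$, and an index $k$ in that level. At least $k_{\ell+1}\ge k+1$ bidders have coupons of at least $t_\ell/2$. Hence
$$T:=b_{(k+1)}\ge t_\ell/2.$$
A coupon larger than $t_\ell/2$ comes from a level at most $\ell-2$. By (1), at most $k_{\ell-1}\le k/2$ bidders hold such a coupon.

A winner of $A_k$ needs a score of at least $T$ to remain a winner. Since $\beta_i$ is nondecreasing, for $x>0$ we also have
$$f_i(x)\le t_\ell\ \text{ and }\ f_i(v)\ge t_\ell/2\quad\Longrightarrow\quad v\ge x/2.\tag{4}$$
Let $H$ be the set of non-floor bidders $i$ for which $(i,\ell)$ is a hit. There are two cases.

- Suppose $T\ge t_\ell$. At least $k/2$ winners have $c_i\le t_\ell/2$. By (4), each has threshold at least $z_\ell/2\ge\mu_\ell/4$. So $\mathrm{Rev}_k\ge V_\ell/8$.
- Suppose $T<t_\ell$. Every $i\in H$ with $v_i\ge y_{i\ell}$ wins. By (4), his threshold is at least $y_{i\ell}/2$.

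In both cases,
$$\mathrm{Rev}_k\ge\frac18\min\Big\{V_\ell,\ \sum_{i\in H}y_{i\ell}\mathbf 1\{v_i\ge y_{i\ell}\}\Big\}.$$
Each term of the sum is at most $\mu_1=V_1\le V_\ell$. By (F1), Proposition 2 and (3), the expectation of $\mathrm{Rev}_k$ is at least $\frac1{32}\sum_{i\in H}e_{i\ell}$.

For each hit $(i,\ell)$, the probability that $\ell\in J'$ and $i$ is not a floor bidder is at least $1/4$. Sum over $k$ with weights $d_k$. The remaining sub-auctions have nonnegative revenue. ∎

This argument needs the cap. Without it, the holders of large coupons would be paid by the platform in the later sub-auctions.

### Algorithm Design for Capped Coupons

> **Algorithm 1**
> 1. Compute the numbers $\lambda_k$, the levels and the windows.
> 2. With probability $1/2$, choose $\ell$ to maximize $a_\ell$. Output the random coupons of Proposition 3 for prices that attain $\pi_i(\mu_\ell)$.
> 3. Otherwise, draw $t_\ell$ uniformly from $I_\ell$ for each $\ell\ge2$. Output the random coupons of Proposition 5 for $f_i(v)=v$ and $J=\{2,\dots,L\}$.

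For explicitly given distributions with finite supports, $\Pi$ is piecewise linear with polynomially many pieces, and the algorithm runs in polynomial time.

*Proof of Theorem 1, positive part.* In Step 3 we have $t_{\ell+1}\le z_\ell\le t_\ell$, so Proposition 5 applies. Each pair $(i,\ell)$ is a hit with probability $1/w_\ell$. By (3) and Propositions 4 and 5, the expected revenue $R$ of the algorithm satisfies
$$R\ge\frac18\max_\ell a_\ell+\frac1{512}\sum_{\ell\ge2}\frac{a_\ell}{w_\ell}.$$
The levels with $w_\ell\le\sqrt\Lambda$ contribute at most $512\sqrt\Lambda\,R$ to $\sum_\ell a_\ell$. By (2), there are at most $\sqrt\Lambda+1$ other levels, counting level 1, and each contributes at most $8R$. By (1), $\mathrm{OPT}=O(\sqrt\Lambda)\,R$. Some outcome of the random choices earns at least $R$. ∎

### Each Method Alone

*Proof of Theorem 2, positive parts.* For i.i.d. bidders, let $t_\ell$ be the common target of level $\ell$ and let $f_i(v)=v$. Every pair is then a hit, so $\mathsf{Cap}$ earns at least $\frac1{256}\sum_{\ell\ge2}a_\ell$. It can also earn $a_1/4$. By (1), it guarantees a constant.

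Now consider general bidders, and let $R$ be the supremum revenue of $\mathsf{Res}$ or of $\mathsf{Unc}$. Both families contain the plain VCG auction. For $2\le j\le L$, Proposition 2 and (3) give
$$\sum_i\Pr[v_i\ge\mu_j]\ge\frac{V_j-V_{j-1}}{\mu_{j-1}}\ge k_{j-1}.$$

Let $k$ be in a level $\ell\le L-3$. The number of values that are at least $\mu_{\ell+3}$ has mean at least $k_{\ell+2}\ge2(k+1)\ge4$. By the Chernoff bound, this number is at least $k+1$ with probability at least $1-e^{-1/2}>1/3$. So plain VCG has $\mathbb E\,\mathrm{Rev}_k\ge V_\ell\,\mu_{\ell+3}/(3\mu_\ell)$.

It follows that the levels with $\mu_\ell/\mu_{\ell+3}\le\sqrt\Lambda$ contribute at most $3\sqrt\Lambda\,R$ to $\sum_\ell a_\ell$. The ratios $\mu_\ell/\mu_{\ell+3}$ are at least 1, and their product is at most $m^3$. So there are at most $3+6\ln m/\ln\Lambda$ other levels. By Proposition 4, each contributes at most $4R$. Hence $\mathrm{OPT}=O(\log m/\log\log m)\,R$. ∎

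### Combination with Boosts

A boost moves all the prices that one bidder faces by the same factor. After drawing the ladder, we can therefore choose for each bidder the boost with the largest weight of hits. The next proposition measures the gain.

**Proposition 6.** *Let $G\ge8$ be an integer. Ball $\ell$ has weight $\omega_\ell\ge0$. Independently of the other balls, it lands in one of $G$ bins, each with probability $1/w_\ell$, and is discarded otherwise. Suppose that $G\le w_\ell\le G\ln G$ for every $\ell$, and that $\sum_\ell w_\ell\le\frac14G^2\ln G$. Then the expected maximum load is at least $\frac1{4G}\sum_\ell\omega_\ell$.*

*Proof.* Let $P$ be the law of the set $S$ of balls in a given bin, and let $\omega(S)$ be its weight. Let $P'$ be the law under which each ball belongs to $S$ independently with probability $1/G$. Call $S$ *good* if $\sum_{\ell\in S}\ln(w_\ell/G)\le\ln G$. For a good set,
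$$\frac{P'(S)}{P(S)}\le\prod_{\ell\in S}\frac{w_\ell}G\le G.$$
By (F3), the maximum load exceeds $\tau\ge 0$ with probability at least
$$1-\exp\big(-G\,P[\omega(S)>\tau]\big)\ge\tfrac12P'[\omega(S)>\tau,\ S\text{ good}].$$
Integrating over $\tau$ shows that the expected maximum load is at least
$$\frac1{2G}\sum_\ell\omega_\ell\,P'[S\text{ good}\mid\ell\in S].$$

Condition on $\ell\in S$. The term $\ln(w_\ell/G)$ is at most $\ln\ln G\le\frac12\ln G$. The other terms in the definition of a good set are nonnegative, and their sum has mean at most $\sum_jw_j/G^2\le\frac14\ln G$. By Markov's inequality, $S$ is good with conditional probability at least $1/2$. ∎

*Proof of Theorem 3, positive part.* Let $K=D-1$, and let $G$ be the least integer with
$$G\ge8\qquad\text{and}\qquad KG^2\ln G\ge8\Lambda.$$
Since $\Lambda/K=O(\xi)$, we have $G=O(\sqrt{\xi/\ln\xi})$.

For $\ell\ge2$, write $y_{i\ell}=2^{\sigma_{i\ell}}z_\ell$ with $0\le\sigma_{i\ell}<w_\ell$, and give the pair $(i,\ell)$ the weight $\delta_\ell e_{i\ell}$. Divide the pairs into three classes:

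- (a) $\sigma_{i\ell}<G$;
- (b) $\sigma_{i\ell}\ge G$ and $w_\ell>G\ln G$;
- (c) $\sigma_{i\ell}\ge G$ and $G<w_\ell\le G\ln G$.

We show that, for each class, at most $K$ tiers suffice to make a $1/(4G)$ fraction of its weight into hits. This is enough. If $R$ is the supremum revenue of $\mathsf{Tier}_K$, then Proposition 5 and (3) give $\sum_{\ell\ge2}a_\ell=O(G)R$. Proposition 4 gives $a_1\le4R$, and (1) gives $\mathrm{OPT}=O(G)R$.

*Class (a).* Take $f_i(v)=v$, and draw $t_\ell$ uniformly from the $\min\{G,w_\ell\}$ smallest elements of $I_\ell$. Each pair in the class is a hit with probability at least $1/G$.

*A construction for the other classes.* Let $J$ be a set of levels with $w_\ell>G$. Split it, in increasing order, into nonempty blocks $J_1,\dots,J_{K'}$ with $K'\le K$. Take integer offsets $0\le o_\ell<w_\ell$ and integer shifts $s_{ij}\ge0$, and let $Q=2^{\max_{i,j}s_{ij}}$.

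Let tier $j$ be the interval $(z_{\max J_j},\,z_{\max J_{j-1}}]$, except that the first tier is unbounded above and the last extends down to and includes 0. Set
$$\beta_i=Q^{-j}2^{-s_{ij}}\ \text{ on tier }j,\qquad t_\ell=Q^{-j}2^{o_\ell}z_\ell\ \text{ for }\ell\in J_j.$$

The choice of $Q$ makes $\beta_i$ nondecreasing in the value. The $t_\ell$ are nonincreasing because $2^{o_\ell}z_\ell\in I_\ell$. For $\ell\in J_j$, the point $z_\ell$ lies in a tier of index at least $j$, so $f_i(z_\ell)\le Q^{-j}z_\ell\le t_\ell$. Thus Proposition 5 applies.

If $\ell\in J_j$ and $\sigma_{i\ell}\ge G$, then $y_{i\ell}\in(z_\ell,z_{\ell-1}]$ lies in tier $j$. Such a pair is a hit exactly when
$$\sigma_{i\ell}-o_\ell=s_{ij}.\tag{5}$$

*Class (b).* At most $\Lambda/(G\ln G)\le KG/8$ levels have $w_\ell>G\ln G$. Select the $K$ of them that carry the most weight of this class, or all of them if there are fewer. Make each selected level a block $J_j=\{\ell\}$, with $o_\ell=0$ and $s_{ij}=\sigma_{i\ell}$. By (5), hits carry at least a $1/G$ fraction of the weight.

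*Class (c).* Scan the levels with $G<w_\ell\le G\ln G$ in order, and close a block as soon as its total width reaches $\frac18G^2\ln G$. By (2), there are at most $K$ blocks. Since $G\ge8$, each has total width at most $\frac14G^2\ln G$.

Draw the offsets independently and uniformly. Fix a bidder $i$ and a block $J_j$, and regard his pairs of class (c) in this block as balls. Put ball $\ell$ in bin $\sigma_{i\ell}-o_\ell$ if this number lies in $\{0,\dots,G-1\}$. Since $G\le\sigma_{i\ell}<w_\ell$, each bin has probability exactly $1/w_\ell$.

Let $s_{ij}$ be the index of the heaviest bin. By (5) and Proposition 6, hits carry an expected fraction of at least $1/(4G)$ of the weight of these balls. Sum over $i$ and $j$, and fix offsets that achieve at least the expectation. ∎

## Hard Instances

One family of instances proves all the negative parts. We describe it, reduce the revenue of any score auction to a deterministic quantity, and then bound that quantity for each method. The symbols $L$, $w$, $k_\ell$ and $\sigma$ are defined afresh in this section.

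### Instance Description

Take integers $L\ge2$, $w\ge1$ and $\rho\ge2$, and put
$$\Gamma=2^{w+2}\rho^2,\qquad k_\ell=8\rho(\rho\Gamma)^\ell\quad(1\le\ell\le L).$$
Let $m\ge k_L$. Set $d_{k_\ell}=\rho^{-\ell}$, and set all other $d_k$ to zero. Note that
$$\ln k_L=O\big(L(w+\ln\rho)\big).\tag{6}$$

Let $n\ge4mL$ be a multiple of $w^L$. Each bidder has a publicly known label $\sigma_i\in\{0,\dots,w-1\}^L$, and all labels occur equally often. For each $\ell$, bidder $i$ has the *level-$\ell$ value*
$$u_{i\ell}=2^{\sigma_{i\ell}}\Gamma^{-\ell}\quad\text{with probability}\quad\frac{\rho^\ell}{n\,u_{i\ell}}.$$
With the remaining probability his value is 0. The values of levels after $\ell$ are at most $\Gamma^{-\ell}/(8\rho^2)$.

Let $\mathcal E$ be the event that, for every $\ell$, fewer than $k_\ell/2$ bidders have value at least $\Gamma^{-\ell}$. For a given $\ell$, this count has mean and variance at most $2(\rho\Gamma)^\ell\le k_\ell/8$. Chebyshev's inequality gives
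$$\Pr[\mathcal E^c]\le\sum_\ell1/k_\ell\le1/\rho.\tag{7}$$

**Proposition 7.** *On these instances, $\mathrm{OPT}\ge L/2$.*

*Proof.* With $k_0=0$, let group $\ell$ consist of slots $k_{\ell-1}+1,\dots,k_\ell$. It has at least $k_\ell/2$ slots, each with click-through rate $\sum_{j\ge\ell}\rho^{-j}$.

Visit the bidders in order. Offer bidder $i$ any remaining slot of group $\ell$ at the price $\sum_{j\ge\ell}\rho^{-j}u_{ij}$. Give him his best option, which may be nothing, with ties broken toward higher slots. This mechanism is truthful and individually rational. A bidder with a level-$\ell$ value takes group $\ell$ if it is available, and a bidder with value 0 takes nothing.

With probability at least $1/2$, independently of $v_i$, the bidders other than $i$ satisfy the counting conditions of $\mathcal E$. In that case no group is sold out when $i$ is visited. His expected payment is then at least $\sum_\ell\frac{\rho^\ell}{nu_{i\ell}}\,\rho^{-\ell}u_{i\ell}=L/n$. ∎

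### Revenue of a Score Auction

For $x\in[0,\infty]$ and $u>0$, let $h(x,u)=x/u$ if $x\le u$, and $h(x,u)=0$ otherwise. Any two of the $Lw$ possible positive values differ by a factor of at least 2, and each belongs to a $1/w$ fraction of the bidders. Hence, for every $x$,
$$\sum_\ell h(x,u_{i\ell})\le2\ \text{ for each }i,\qquad \frac1n\sum_i\sum_\ell h(x,u_{i\ell})\le\frac2w.\tag{8}$$
The function $h$ is also subadditive in its first argument:
$$h(x+x',u)\le h(x,u)+h(x',u).\tag{9}$$

Fix a score auction. Let $\theta_{i\ell}$ be the threshold of bidder $i$ in $A_{k_\ell}$, which depends only on $v_{-i}$. Call a bidder a *loser* at the profile $\boldsymbol v$ if he gets no slot, and define
$$\Phi(\boldsymbol v)=\frac1n\sum_{i\text{ loser}}\ \sum_\ell h(\theta_{i\ell},u_{i\ell})\le L.$$

**Proposition 8.** *The expected revenue is at most $3L/\rho+1+\mathbb E\,\Phi(\boldsymbol v)$.*

*Proof.* Split the payments in $A_{k_\ell}$, including the weight $\rho^{-\ell}$, according to the winner's value. A winner's threshold never exceeds his value.

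- Winners with value 0 or a value of a later level pay at most $\rho^{-\ell}k_\ell\,\Gamma^{-\ell}/(8\rho^2)=1/\rho$ in total.
- Winners with a value of an earlier level pay at most $\rho^{-\ell}\sum_{j<\ell}\rho^j\le2/\rho$ in expectation.
- Since $\theta_{i\ell}$ is independent of $v_i$, the event $v_i=u_{i\ell}$ contributes at most $\frac1n\mathbb E\,h(\theta_{i\ell},u_{i\ell})$.

Sum over $i$ and $\ell$. At any profile, at most $m$ bidders are not losers, and their $h$-terms contribute at most $mL/n\le1$. ∎

The reason for passing to losers is that they all face the same scores. Let $T_\ell=b_{(k_\ell)}$, so that $T_1\ge\dots\ge T_L\ge-\infty$. For a loser $i$, the $k_\ell$-th highest score of the other bidders is also $T_\ell$. Depending on the priority order, the set of values with which he would win $A_{k_\ell}$ is therefore
$$\{x:g_i(x)\ge T_\ell,\ g_i(x)>-\infty\}\qquad\text{or}\qquad\{x:g_i(x)>T_\ell\}.\tag{10}$$

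### Coupons with Reserve Prices

*Proof of Theorem 1, negative part.* Fix an auction in $\mathsf{CapRes}$ and a value profile. For $s<L$, let $\Delta_s=T_s-T_{s+1}$ if both terms are finite, and $\Delta_s=0$ otherwise.

A loser has $\theta_{i\ell}=\max\{r_i,T_\ell-c_i\}$, so
$$h(\theta_{i\ell},u_{i\ell})\le h(r_i,u_{i\ell})+h\big((T_\ell-c_i)^+,u_{i\ell}\big).$$
By (8), the first term sums over $\ell$ to at most 2. The second term vanishes unless $T_\ell>c_i$. If it does not always vanish, let $j$ be the last level with $T_j>c_i$. For $\ell\le j$,
$$T_\ell-c_i=(T_j-c_i)+\sum_{\ell\le s<j}\Delta_s.$$
Apply (9) to this sum. By (8), the terms with $T_j-c_i$ also sum to at most 2. Consequently,
$$\Phi(\boldsymbol v)\le4+\sum_{s<L}\ \frac1n\sum_i\sum_{\ell\le s}h(\Delta_s,u_{i\ell}).\tag{11}$$

The gaps $\Delta_s$ do not depend on $i$, so (8) gives $\Phi(\boldsymbol v)\le4+2L/w$. Take $w=\rho=L$. By Proposition 8 the revenue is at most 10, while $\mathrm{OPT}\ge L/2$. By (6), we can take $L=\Omega(\sqrt{\log m})$. ∎

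### Reserve Prices and Uncapped Coupons

*Proof of Theorem 2, negative parts.* Take $w=1$ and $\rho=L$. The bidders are then i.i.d., with $u_{i\ell}=\Gamma^{-\ell}$ and $\Gamma=8L^2$. By (6), we can take $L=\Omega(\log m/\log\log m)$. It therefore suffices to bound both revenues by a constant. By (7), profiles outside $\mathcal E$ contribute at most 1 to $\mathbb E\,\Phi$.

For $\mathsf{Res}$, a loser has $\theta_{i\ell}=\max\{r_i,T_\ell\}$. On $\mathcal E$ we have $T_\ell\le\Gamma^{-\ell-1}$, so $\Phi\le2+L/\Gamma\le3$. By Proposition 8, the revenue is at most 8.

For $\mathsf{Unc}$, the revenue is that of the same coupons with the cap, minus the subsidy
$$Z=\sum_\ell\rho^{-\ell}\sum_{i\text{ wins }A_{k_\ell}}\big(c_i-b_{(k_\ell+1)}\big)^+\ge0.$$
Suppose that $\mathcal E$ holds, and let $s<L$. At least $k_s/2$ winners of $A_{k_s}$ have value at most $\Gamma^{-s-1}$, and hence coupons of at least $T_s-\Gamma^{-s-1}$. They also win $A_{k_{s+1}}$, where $b_{(k_{s+1}+1)}\le T_{s+1}$. Thus
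$$Z\ge\sum_{s<L}\rho^{-s-1}\frac{k_s}2\big(\Delta_s-\Gamma^{-s-1}\big)\ge4\sum_{s<L}\Gamma^s\Delta_s-1.$$

For the capped auction, (11) gives $\Phi\le4+2\sum_{s<L}\Gamma^s\Delta_s$. So $\Phi-Z\le5$ on $\mathcal E$. By Proposition 8, the uncapped revenue is at most $4+\mathbb E[\Phi-Z]\le10$. ∎

### Scores of Bounded Dimension

*Proof of Theorem 3, negative part.* Take $\rho=w\ge2$ and $L=Dw\lceil\ln w\rceil$. Fix an auction in $\mathsf{Dim}_D$ and a value profile, which fixes $T_1,\dots,T_L$.

Choose a score function $g_i$ and one of the two forms in (10), using the same form for all levels. Define a vector $\boldsymbol p$ as follows. The entry $p_\ell$ is the least $x\in\{2^s\Gamma^{-\ell}:0\le s<w\}$ for which $2x$ belongs to the set in (10), and it is $\infty$ if there is none. Let $\mathcal P$ be the set of all vectors obtained in this way.

Each vector is determined by $Lw$ comparisons. Since there are finitely many score functions, each comparison can be written as $g(2x)\ge t$ for a real number $t$ that is common to all of them. By (F2),
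$$|\mathcal P|\le2(eLw/D)^D.$$

Let $\theta$ be the infimum of a set in (10), and let $p_\ell$ be the corresponding entry. If $\theta\le u_{i\ell}$, then $2u_{i\ell}$ belongs to the set, so $p_\ell\le u_{i\ell}$ and $\theta\le2p_\ell$. Hence $h(\theta,u_{i\ell})\le2h(p_\ell,u_{i\ell})$. Adding the bounds for the two forms, every loser satisfies
$$\sum_\ell h(\theta_{i\ell},u_{i\ell})\le4\max_{\boldsymbol p\in\mathcal P}X_{\boldsymbol p}(\sigma_i),\qquad\text{where }X_{\boldsymbol p}(\sigma)=\sum_\ell h\big(p_\ell,2^{\sigma_\ell}\Gamma^{-\ell}\big).$$

The average over all bidders is the expectation over a uniform label $\sigma$. For fixed $\boldsymbol p$, the variable $X_{\boldsymbol p}(\sigma)$ is a sum of $L$ independent terms in $[0,1]$, each with mean at most $2/w$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E_\sigma e^{X_{\boldsymbol p}}\le e^{4L/w}$. Jensen's inequality now gives
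$$\Phi(\boldsymbol v)\le4\ln\sum_{\boldsymbol p\in\mathcal P}\mathbb E_\sigma e^{X_{\boldsymbol p}}\le4\Big(\ln2+D\ln\frac{eLw}D+\frac{4L}w\Big)=O\Big(\frac Lw\Big).$$
By Propositions 7 and 8, the auction earns an $O(1/w)$ fraction of $\mathrm{OPT}$.

By (6), $\ln k_L=O(Dw^2\ln w)$. If $\xi$ exceeds a large absolute constant, we can therefore take $w=\lfloor\varepsilon\sqrt{\xi/\ln\xi}\rfloor\ge2$ for a small absolute constant $\varepsilon>0$, and still have $k_L\le m$. For bounded $\xi$, the claim follows from $\gamma_m\le1$. ∎

## Conclusion

We have determined the worst-case revenue of coupons in VCG position auctions, up to constant factors, for at least $2m+2$ independent bidders with known distributions of finite mean. Capping the discount, which Shen et al. (2021) introduce to remove negative payments, improves the guarantee from $\Theta(\log\log m/\log m)$ to $\Theta(1/\sqrt{\log m})$. With the cap, optional coupons have a better worst-case rate than compulsory reserve prices. Together with boosts, they have the best rate of any truthful rank-by-score family of bounded pseudo-dimension.

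These results are asymptotic. The constants are not optimized, and the separations use irregular distributions and very many slots. Sharp constants for a small number of slots remain open, as do the corresponding guarantees for Bayes–Nash equilibria of the GSP auction.

## References

Anthony, M.; and Bartlett, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Beyhaghi, H.; Golrezaei, N.; Paes Leme, R.; Pál, M.; and Sivan, B. 2021. Improved Revenue Bounds for Posted-Price and Second-Price Mechanisms. *Operations Research* 69(6). arXiv:1807.03435.

Chawla, S.; Hartline, J. D.; Malec, D. L.; and Sivan, B. 2010. Multi-parameter Mechanism Design and Sequential Posted Pricing. In *STOC*. arXiv:0907.2435.

Dubhashi, D.; and Ranjan, D. 1998. Balls and Bins: A Study in Negative Dependence. *Random Structures & Algorithms* 13(2): 99–124.

Golrezaei, N.; Lin, M.; Mirrokni, V.; and Nazerzadeh, H. 2017. Boosted Second Price Auctions: Revenue Optimization for Heterogeneous Bidders. SSRN 3016465.

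Hartline, J. D. 2016. *Mechanism Design and Approximation*. Book manuscript.

Hartline, J. D.; and Roughgarden, T. 2009. Simple versus Optimal Mechanisms. In *EC*, 225–234.

Jin, Y.; Jiang, S.; Lu, P.; and Zhang, H. 2021. Tight Revenue Gaps among Multi-Unit Mechanisms. In *EC*. arXiv:2102.07454.

Lahaie, S.; and Pennock, D. M. 2007. Revenue Analysis of a Family of Ranking Rules for Keyword Auctions. In *EC*, 50–56.

Morgenstern, J.; and Roughgarden, T. 2015. On the Pseudo-Dimension of Nearly Optimal Auctions. In *NIPS*, 136–144.

Myerson, R. B. 1981. Optimal Auction Design. *Mathematics of Operations Research* 6(1): 58–73.

Roughgarden, T.; and Schrijvers, O. 2016. Ironing in the Dark. In *EC*, 1–18.

Roughgarden, T.; and Wang, J. R. 2016. Minimizing Regret with Multiple Reserves. In *EC*.

Samuel-Cahn, E. 1984. Comparison of Threshold Stop Rules and Maximum for Independent Nonnegative Random Variables. *Annals of Probability* 12(4): 1213–1216.

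Shen, W.; Tang, P.; Wang, X.; Xu, Y.; and Yang, X. 2020. Learning to Design Coupons in Online Advertising Markets. In *AAMAS*, 1242–1250.

Shen, W.; Tang, P.; Wang, X.; Xu, Y.; and Yang, X. 2021. Coupon Design in Advertising Systems. In *AAAI*.

Sivan, B.; and Syrgkanis, V. 2013. Vickrey Auctions for Irregular Distributions. In *WINE*. arXiv:1306.4022.
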